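\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{natbib}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\muor}{\mu^{\mathrm{or}}}

\begin{document}

\title{Sharp detection of collective anomalies in the presence of smooth trend and modulated seasonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
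\maketitle

\begin{abstract}
Existing guarantees for detecting collective anomalies in seasonal data require a polynomial trend and a season that repeats exactly. We determine the minimax detection boundary when the trend is only H\"older smooth and the seasonality is a sum of components with unknown periods, arbitrary bounded wave shapes, and smoothly varying amplitude, phase and shape. The boundary consists of three limits. Noise limits the energy of a detectable anomaly, trend and amplitude modulation limit its height, and phase modulation limits its area. Whenever the first limit dominates, a polynomial-time method attains the exact threshold of an oracle that knows the baseline. The method also counts and locates a growing number of anomalies, which may cover almost the whole series. It differences the data along warped lags. Such lags do not commute, and we overcome this through an identity in the group ring of a nilpotent group.
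\end{abstract}

\section{Introduction}\label{sec:intro}

A collective anomaly is a stretch of observations during which a time series leaves its typical behaviour. When that behaviour is known, the limits of detection are well understood. Consider a shift of size $\mu$ that lasts for $L=o(n)$ of $n$ observations, in Gaussian noise of variance $\sigma^2$. It can be found if $|\mu|$ is slightly above
\begin{equation}\label{eq:oracle}
\muor(L)=\sigma\sqrt{2\log(n/L)/L},
\end{equation}
and not if $|\mu|$ is slightly below \citep{DS01,ADH05,CW13}. The CAPA method of \citet{FEF22} estimates several such anomalies, together with point anomalies, against a constant baseline.

In most applications the baseline moves. \citet{ZPE25} studied the model
\begin{equation}\label{eq:stad}
Y=A+T+S+\varepsilon,
\end{equation}
with anomalies $A$, a polynomial trend $T$, and an arbitrary sequence $S$ of known period $P$. Their method, STAD, starts by differencing at a multiple of $P$. They prove that it is consistent, and in their simulations it comes close to an oracle that knows $T$ and $S$. They leave open how to treat smooth trends and seasonality with amplitude and phase modulation, that is, baselines of the form
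\begin{equation}\label{eq:amfm}
f(x)=T(x)+\alpha(x)\,s\big(\phi(x)\big),\qquad x\in[0,1].
\end{equation}
Here $s$ is an unknown periodic wave shape and $T,\alpha,\phi$ are unknown smooth functions. This article determines which anomalies can be detected against such a baseline, and when the oracle can still be matched.

There are three obstacles. First, the analysis of STAD rests on estimating the baseline with a total squared error of order $\log n$, whereas a trend of smoothness $\beta$ already forces an error of order $n^{1/(2\beta+1)}$ \citep{Stone82}. Second, if a sharp seasonal peak arrives a little late, the difference between two cycles contains a short block of constant height, which looks exactly like an anomaly. Third, $s$, $\alpha$ and $\phi$ need not be identifiable, so one cannot rely on aligning the cycles first.

Parts of the problem have been studied separately. Jumps in a smooth trend without seasonality are treated by \citet{Muller92}, \citet{Spokoiny98}, \citet{WuZhou19} and \citet{Pein21}. Mean shifts under exact seasonality are considered by \citet{Lund07} and \citet{GSC26}, and \citet{RPRH19} give a robust procedure that allows a polynomial amplitude. STL and RobustSTL decompose series with an evolving season \citep{STL90,Wen19}, but come without detection guarantees. Model \eqref{eq:amfm} and its multi-component versions are familiar in time--frequency analysis \citep{CCW14,LSW18}, where the aim is to recover the components under smoothness of the wave shapes and separation of the frequencies. We know of no earlier detection boundary for anomalies under modulated seasonality.

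Suppose that trend, amplitude and instantaneous frequency have smoothness $\beta>0$, and that a cycle lasts of order $P$ observations. We show that the smallest detectable magnitude has the order
\begin{equation}\label{eq:boundary}
\mu^*(L)\asymp
\underbrace{\sqrt{\frac{\log n}{L}}}_{\text{noise}}
+\underbrace{\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+1}}}_{\text{trend}}
+\underbrace{\Big(\frac Pn\Big)^{\beta}}_{\text{amplitude}}
+\underbrace{\min\Big\{1,\frac PL\Big(\frac Pn\Big)^{\beta}\Big\}}_{\text{phase}} .
\end{equation}
The first two terms are of classical type, and the last two are the price of modulation. Whenever the first term dominates, we show that $\mu^*(L)/\muor(L)\to1$. In that regime, not knowing the trend, period, wave shape or modulation does not even cost a constant factor. Both statements remain true for several superimposed seasonalities whose shapes also evolve, with no separation between their frequencies.

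The boundary is attained by a new method, \textbf{W}arped \textbf{L}ag \textbf{A}nomaly \textbf{D}etection (\textbf{WLAD}). For every \emph{pair} of candidate phases it builds a linear forecast of the baseline that is accurate as soon as \emph{either} candidate is right. A min--max over the pairs then removes the need to know the phase. This way of combining pairwise estimators is taken from \citet{JN18}, who build on \citet{CL04}. Our main task is to show that suitable pairwise forecasts exist. For fixed periods one would multiply the lag differences, as is classical \citep{FR13}. This fails for warped lags, because they do not commute. However, iterated commutators of maps close to the identity are very close to the identity, a fact used in dynamics for instance by \citet{Ghys93}. The warped lags therefore act almost like a nilpotent group. In such a group we construct the required operator by an induction in the spirit of the PET induction of \citet{Bergelson87}.

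Section~\ref{sec:method} describes the model and the method. Section~\ref{sec:theory} gives the upper and lower bounds, and Section~\ref{sec:discussion} discusses their limitations. All proofs are in Appendix~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

WLAD has four steps.

\paragraph{Step 1: Differencing}
For each interval and each pair of candidate phases, forecast the sum of the baseline over the interval from earlier observations, see \eqref{eq:X}.

\paragraph{Step 2: Aggregation}
Combine the pairwise forecasts by the min--max rule \eqref{eq:forecast}.

\paragraph{Step 3: Scanning}
Raise an alarm when the observed sum differs from the forecast by more than the threshold \eqref{eq:threshold}. Repeat on the time-reversed series.

\paragraph{Step 4: Merging}
Group the alarms into clusters, and read off the anomalies from the clusters.

\medskip
We give the model in Section~\ref{sec:model} and the differencing operator in Section~\ref{sec:diff}. Steps~1 and~2 are detailed in Section~\ref{sec:forecast}, and Steps~3 and~4 in Section~\ref{sec:detect}.

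\subsection{Model}\label{sec:model}

We observe
\begin{equation}\label{eq:model}
y_i=a_i+f_i+\varepsilon_i,\qquad f_i=n\int_{(i-1)/n}^{i/n}f(x)\,dx,\qquad i=1,\dots,n,
\end{equation}
with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. The baseline is thus averaged over each sampling interval, as in metered data. Some such convention is needed for arbitrary wave shapes, since a bounded function with an irrational period can take arbitrary bounded values at the sampling times.

The \textit{anomalies} are given by integers $0\le b_1<e_1\le\dots\le b_K<e_K\le n$ and magnitudes $\mu_k\neq0$. We have $a_i=\mu_k$ for $b_k<i\le e_k$, and $a_i=0$ otherwise. We write $L_k=e_k-b_k$, $e_0=0$ and $b_{K+1}=n$, and call $b_1,e_1,\dots,b_K,e_K$ the \emph{edges}. A point anomaly is the case $L_k=1$.

For the \textit{baseline}, fix $\beta,M,V>0$ and an integer $J\ge1$, and let $q=\lceil\beta\rceil$. Let $\cH(M)$ be the set of functions $h:\R\to\R$ whose derivatives of orders $0,\dots,q-1$ exist and are bounded by $M$, and for which
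\[
|h^{(q-1)}(x)-h^{(q-1)}(x')|\le M|x-x'|^{\beta-q+1}\quad\text{for all }x,x'.
\]
Let $P\in\{1,\dots,n\}$, which may depend on $n$. The class $\cF$ consists of all functions
\begin{equation}\label{eq:class}
f(x)=\sum_{j=1}^JF_j\big(x,\phi_j(x)\big),\qquad \phi_j'(x)=\frac{n}{P_j}\,e^{\nu_j(x)},
\end{equation}
where $0<P_j\le P$ and $\nu_j\in\cH(M)$, and where $F_j$ is a Borel function with $F_j(x,u+1)=F_j(x,u)$ and $F_j(\cdot,u)\in\cH(V)$ for every $u$. No regularity is required in $u$. The quantities $\beta,M,V,J,\sigma$ are fixed and known, and so is the upper bound $P$ for each $n$. The $P_j$, $\nu_j$ and $F_j$ are unknown.

Our lower bounds hold already in the subclass $\cF_0\subset\cF$ of baselines \eqref{eq:amfm} with
\[
T\in\cH(V/3),\qquad \alpha-1\in\cH(1/2),\qquad \phi'=(n/P)e^{\nu},\qquad \nu\in\cH(M),
\]
and with $s$ a $1$-periodic, piecewise linear function, possibly with jumps, satisfying $|s|\le V/3$. For large enough $V$, taking $\alpha=1$, $\nu=0$ and a step function $s$ recovers model \eqref{eq:stad} with any fixed polynomial and any bounded season.

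\subsection{Differencing along warped lags}\label{sec:diff}

Fix a smooth, compactly supported function $\chi$ that equals $1$ on $[-1,1]$. For a vector $\theta=(\theta^{(0)},\dots,\theta^{(q-1)})$ in $\Theta=[-M-1,M+1]^q$ and $\lambda\in\R$, define
\begin{equation}\label{eq:warp}
\nu_\theta(x)=\chi(x)\sum_{i<q}\theta^{(i)}x^i,\qquad
\Psi_\theta(x)=\int_0^xe^{\nu_\theta},\qquad
g_{\theta,\lambda}(x)=\Psi_\theta^{-1}\big(\Psi_\theta(x)-\lambda\big).
\end{equation}
The \emph{warped backshift} $B_{\theta,\lambda}h=h\circ g_{\theta,\lambda}$ looks back by $\lambda$ on the clock $\Psi_\theta$. If a seasonal component runs on this clock and $\lambda$ is a whole number of its cycles, then $(1-B_{\theta,\lambda})^q$ nearly removes it.

We need a single operator that does this for $2J$ clocks at once. The difficulty is that removing one component duplicates the others. If $h$ is invariant under $B_2$, then $(1-B_1)h$ is the difference of a function invariant under $B_2$ and a function invariant under $B_1B_2B_1^{-1}$. The next lemma shows that the process can nevertheless be made to stop, up to commutators of high order.

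Let $\G$ be the free group on the symbols $B_1,\dots,B_{2J}$. Let $\G_1=\G$, and let $\G_{s+1}$ be the subgroup generated by the commutators $w^{-1}v^{-1}wv$ with $w\in\G_s$ and $v\in\G$. We write $\Z\G$ for the ring of finite integer combinations of elements of $\G$.

\begin{Lemma}\label{lem:algebra}
There is a finite, non-empty product $\nabla\in\Z\G$ of factors $(1-w)^q$, in which each $w$ is conjugate to one of $B_1,\dots,B_{2J}$, such that
\begin{equation}\label{eq:identity}
\nabla=E_j(1-B_j)^q+E_j',\qquad j=1,\dots,2J.
\end{equation}
Here $E_j\in\Z\G$, and $E_j'$ is a finite sum of terms $\pm(z-1)v$ with $z\in\G_{q+1}$ and $v\in\G$.
\end{Lemma}

The proof in Appendix~\ref{sec:proofAlgebra} is constructive, and $\nabla$ depends only on $q$ and $J$. Given $\theta_1,\dots,\theta_{2J}$ and $\lambda$, we let $B_j$ act as $B_{\theta_j,\lambda}$. Every $w\in\G$ then acts as $wh=h\circ g_w$ for an increasing diffeomorphism $g_w$ of $\R$, with $g_{vw}=g_w\circ g_v$. In this way $\nabla$ becomes a linear operator on functions.

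\subsection{Forecasting the baseline}\label{sec:forecast}

The forecast uses integers $R,N,C_0$, which are fixed in Proposition~\ref{prop:forecast}. Consider an interval $I=(t,t+\ell]\subset(0,n]$ with integer endpoints. Put $H=\max\{\ell,P\}$, and call $I$ \emph{admissible} if $t\ge C_0H$. We wish to forecast $\Sigma_I=\sum_{i\in I}f_i$. We regard the data as the step function $y^{(t)}(x)=y_{t+\lceil nx\rceil}$, so that $I$ corresponds to $x\in(0,\ell/n]$.

A \emph{candidate} is an element of $\Theta_n^J$, where $\Theta_n=\Theta\cap n^{-q}\Z^q$. Two candidates $\bt,\bt'$ together give $2J$ clocks. Let $\nabla_m$ be the operator $\nabla$ for these clocks and the lag $\lambda_m=R^mH/n$. We define
\begin{equation}\label{eq:X}
X_I(\bt,\bt')=\frac nN\sum_{m=1}^N\int_0^{\ell/n}\big((1-\nabla_m)y^{(t)}\big)(x)\,dx .
\end{equation}
For example, if $\beta\le1$ and $J=1$, we can take $\nabla=(1-B_2)(1-B_1)$. The $m$th term then adds the sums of the data over $I$ moved back by each of two trial lags, and subtracts the sum over $I$ moved back by both. Averaging over $m$ reduces the variance, which is what yields the oracle constant.

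Let $d=P(P/n)^\beta$. This is the order of the number of observations by which a seasonal feature can arrive early or late in one cycle without any change in the other cycles. Our forecast is
\begin{equation}\label{eq:forecast}
\hat\Sigma_I=
\begin{cases}
\displaystyle\min_{\bt\in\Theta_n^J}\ \max_{\bt'\in\Theta_n^J}X_I(\bt,\bt') & \text{if }\ell>d,\\[2mm]
\displaystyle N^{-1}\sum_{t-N\ell<i\le t}y_i & \text{if }\ell\le d.
\end{cases}
\end{equation}
Each $X_I(\bt,\bt')$ is a weighted sum of observations, with weights that do not depend on the data. For large $n$ there are at most $n^Q$ triples $(I,\bt,\bt')$, where $Q=2+2J(q^2+1)$. Hence all forecasts can be computed with polynomially many operations.

\subsection{Anomaly detection}\label{sec:detect}

Fix an accuracy $\delta\in(0,1)$ and an integer $D\ge P$, the largest scanning length. With $C_1$ from Proposition~\ref{prop:forecast}, define
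\begin{equation}\label{eq:threshold}
\begin{split}
r(\ell)&=1+\min\big\{\ell,\;H(H/n)^\beta\big\},\\
\Lambda(\ell)&=\sigma\sqrt\ell\,\Big(\sqrt{2\log(n/\ell)}+2\delta\sqrt{\log n}\Big)+C_1r(\ell).
\end{split}
\end{equation}
An admissible interval $I=(t,u]$ of length $\ell\le D$ is a \emph{forward alarm} if its residual $Z_I=\sum_{i\in I}y_i-\hat\Sigma_I$ satisfies $|Z_I|>\Lambda(\ell)$. Its \emph{sign} is the sign of $Z_I$, and its \emph{window} is the open real interval $(t-C_0H,u)$. Applying the same rule to the reversed series gives the \emph{backward alarms}. In the original time, a backward alarm $(t,u]$ has the window $(t,u+C_0H)$.

The \emph{clusters} are the connected components of the union of the windows of all alarms. A cluster is \emph{complete} if it contains a forward alarm $(t_1,u_1]$ and a backward alarm $(t_2,u_2]$ of the same sign with $t_1\le t_2$ and $u_1\le u_2$. A complete cluster provides both the start and the end of one estimated anomaly. The other clusters are paired from left to right, the first of a pair providing the start and the second the end. The estimates are
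\begin{equation}\label{eq:estimates}
\begin{split}
\hat b&=\min\{u:(t,u]\text{ is a forward alarm in the starting cluster}\}-1,\\
\hat e&=\max\{t:(t,u]\text{ is a backward alarm in the ending cluster}\}+1 .
\end{split}
\end{equation}
We denote the number of estimated anomalies by $\hat K$. If these rules cannot be carried out, we set $\hat K=0$.

\section{Theory}\label{sec:theory}

We show that WLAD counts and locates anomalies above the boundary \eqref{eq:boundary} (Theorem~\ref{thm:upper}), and that no method detects anomalies below it (Theorem~\ref{thm:lower}). The key ingredient is that the forecasts are nearly unbiased and much less noisy than the sums they are compared with.

\begin{Proposition}\label{prop:forecast}
For every $\delta\in(0,1)$ there are integers $R,N,C_0$ and a constant $C_1$, depending only on $\delta,\beta,M,V,J$, with the following properties.
\begin{enumerate}[(i)]
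\item For admissible $I$, the forecast $\hat\Sigma_I$ depends only on the $y_i$ with $t-C_0H<i\le t$. Adding a constant $c$ to these observations adds $c\ell$ to $\hat\Sigma_I$.
\item Let $n$ be large enough, $f\in\cF$ and $K=0$. With probability at least $1-2/n$, every admissible $I$ satisfies
\[
|\hat\Sigma_I-\Sigma_I|\le\delta\sigma\sqrt{\ell\log n}+C_1r(\ell).
\]
\end{enumerate}
\end{Proposition}
\begin{proof}
See Appendix~\ref{sec:proofForecast}.
\end{proof}

From now on WLAD uses these constants. Let $C_2=\max\{1,576\sigma^2,6C_1\}$, and define
\begin{equation}\label{eq:rho}
L^*=n\Big(\frac{\log n}{n}\Big)^{\frac1{2\beta+1}},\qquad
\rho(L)=\Big(\frac{L^*}{n}\Big)^\beta+\Big(\frac Pn\Big)^\beta+\min\Big\{1,\frac dL\Big\}.
\end{equation}
Thus $\rho(L)$ is the sum of the last three terms of \eqref{eq:boundary}. The localisation errors will be
\begin{equation}\label{eq:kappa}
\kappa_k=\min\Big\{L_k,\ \Big\lceil C_2\Big(\frac{\log n}{\mu_k^2}+\frac{d}{|\mu_k|}\Big)\Big\rceil\Big\}.
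\end{equation}
We need two assumptions.

\begin{Assumption}\label{ass:size}
For $k=1,\dots,K$,
\[
|\mu_k|\ge\frac{\sigma}{\sqrt{L_k}}\Big(\sqrt{2\log(n/L_k)}+\sqrt{2\log K}+5\delta\sqrt{\log n}\Big)+4C_2\,\rho(L_k).
\]
\end{Assumption}
The first term is the oracle threshold \eqref{eq:oracle}, enlarged by the usual allowance for finding $K$ anomalies at once and by an arbitrarily small slack. Up to constants, the assumption asks for enough energy, height and area:
\[
\mu_k^2L_k\gtrsim\log n,\qquad |\mu_k|\gtrsim\big(\max\{P,L^*\}/n\big)^\beta,\qquad |\mu_k|L_k\gtrsim\min\{d,L_k\}.
\]

\begin{Assumption}\label{ass:gap}
We have $D\ge\max\{P,\kappa_1,\dots,\kappa_K\}$, and $b_{k+1}-e_k\ge2(C_0+1)D$ for $k=0,\dots,K$.
\end{Assumption}
Under Assumption~\ref{ass:size}, the choice $D=\lfloor\max\{P,L^*\}\rfloor$ always meets the first requirement, see \eqref{eq:kappaBound}. A minimal gap of order $P$ cannot be avoided, since an anomaly that recurs in every cycle is part of the seasonality. In contrast to \citet{ZPE25}, the gaps need not be longer than the anomalies, and the total length of the anomalies is not limited to a small fraction of $n$.

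\begin{Theorem}\label{thm:upper}
Consider the model of Section~\ref{sec:model} with $f\in\cF$, and apply WLAD with a fixed $\delta\in(0,1)$. The following statements hold with probability tending to one as $n\to\infty$, uniformly in $P$, $D$, $f$ and the anomalies.
\begin{enumerate}[(i)]
\item The window of every alarm contains an edge. In particular, there is no alarm if $K=0$.
\item If Assumptions~\ref{ass:size} and~\ref{ass:gap} hold, then $\hat K=K$ and
\[
0\le\hat b_k-b_k<\kappa_k,\qquad 0\le e_k-\hat e_k<\kappa_k,\qquad k=1,\dots,K.
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{sec:proofUpper}.
\end{proof}

A forward alarm uses no later data, so the proof also shows that the $k$th anomaly is flagged online within $\kappa_k$ observations. The noise enters only through tail bounds for its linear combinations. Theorem~\ref{thm:upper} therefore holds for any centred Gaussian noise whose covariance matrix has eigenvalues at most $\sigma^2$.

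For the lower bound we consider an easier task. Given $L\le n/6$ and $\mu>0$, we test $K=0$ against a single anomaly $(b,b+L]$ of magnitude $\mu$, with unknown $b\in[n/3,n/2]$. The minimax risk over all tests $\varphi$ is
\[
\mathcal R(\mu,L)=\inf_\varphi\Big\{\sup_{f\in\cF_0}\Pj_{f}(\varphi=1)+\sup_{f\in\cF_0,\,b}\Pj_{f,b}(\varphi=0)\Big\}.
\]

\begin{Theorem}\label{thm:lower}
There is a constant $c>0$, depending only on $\beta,M,V,\sigma$, with the following properties.
\begin{enumerate}[(i)]
\item Let $I\subset(0,n]$ be an interval of $L$ observations, and let $|\mu|\le c\,\big((P/n)^\beta+\min\{1,d/L\}\big)$. Then there are $f,\tilde f\in\cF_0$, with $f$ exactly periodic, such that $\tilde f_i=f_i+\mu\one\{i\in I\}$ for all $i$.
\item For every $\delta>0$ we have $\mathcal R(\mu,L)\to1$ as $n\to\infty$, uniformly in $P$, $L\le n/6$ and
\[
0<\mu\le\max\Big\{\frac{\sigma}{\sqrt L}\Big(\sqrt{2\log(n/L)}-\delta\sqrt{\log n}\Big),\ \frac c2\,\rho(L)\Big\}.
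\]
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{sec:proofLower}.
\end{proof}

Part (i) shows that the two limits due to modulation persist without noise. It also shows that an anomaly with $|\mu|\le c$ can be lengthened by up to $cd/|\mu|$ observations without changing the distribution of the data. Hence the term $d/|\mu_k|$ in \eqref{eq:kappa} is necessary. Together, the two theorems identify the critical magnitude $\mu^*(L)=\inf\{\mu>0:\mathcal R(\mu,L)\le1/2\}$.

\begin{Corollary}\label{cor:boundary}
Let $P=o(n)$ and $1\le L\le n/6$ be arbitrary sequences. Then \eqref{eq:boundary} holds. Moreover,
\[
\frac{\mu^*(L)}{\muor(L)}\to
\begin{cases}
1&\text{if }\rho(L)/\muor(L)\to0,\\
\infty&\text{if }\rho(L)/\muor(L)\to\infty.
\end{cases}
\]
The same is true when $\cF_0$ is replaced by $\cF$ in the definition of $\mathcal R$.
\end{Corollary}
\begin{proof}
See Appendix~\ref{sec:proofLower}.
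\end{proof}

To illustrate this, let $P\asymp n^{\gamma_P}$ and $L\asymp n^{\gamma_L}$, with $0\le\gamma_P<1$ and $0<\gamma_L<1$. Comparing the terms of \eqref{eq:boundary} shows that the oracle threshold is attainable if and only if
\[
2(\beta+1)\gamma_P-2\beta\ \le\ \gamma_L\ \le\ \frac{2\beta}{2\beta+1}.
\]
Outside this range the loss is a power of $n$. With at least $n^{1/(\beta+1)}$ cycles, modulation costs nothing at any length at which the trend costs nothing. With fewer cycles, phase modulation hides the shorter anomalies. Below $n^{1/(2\beta+1)}$ cycles the range is empty.

\section{Discussion}\label{sec:discussion}

We have found the detection boundary for collective anomalies under a smooth trend and modulated seasonality, including its exact constant whenever noise is the dominant limit. Oracle performance does not require estimating the wave shapes, the phases or even the periods.

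The contribution is theoretical. The constants $N$ and $C_0$ are large, and the search over pairs of candidates is a polynomial of high degree unless $\beta$ and $J$ are small. Unlike STAD, our method takes $\sigma$ as known and does not return separate estimates of trend and seasonality. Point anomalies are covered only if they obey Assumption~\ref{ass:gap}. The smoothness must also be specified, but this is unavoidable: by Theorem~\ref{thm:lower}(i), a test that tolerates rougher modulation loses power even on exactly periodic baselines. It remains open to find the exact constant when $\rho(L)$ is not negligible, to decide whether the logarithm in \eqref{eq:kappa} is needed for fixed $K$, and to give a near-linear-time algorithm.

\appendix

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:proofAlgebra} constructs $\nabla$, and Section~\ref{sec:proofGeometry} shows that the remainders $E_j'$ act almost trivially. Section~\ref{sec:proofLocal} approximates the baseline by functions that a candidate removes exactly. These results are combined in Section~\ref{sec:proofForecast}. Sections~\ref{sec:proofNoise} and~\ref{sec:proofUpper} complete the upper bound, and Sections~\ref{sec:proofHide} and~\ref{sec:proofLower} give the lower bound.

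\subsection{Additional notation}

For a bounded interval $W$ and a bounded Borel function $h$ on it, let
\[
\|h\|_W=\sup\Big\{\Big|\int_{W'}h\Big|:W'\subset W\text{ an interval}\Big\}.
\]
We define $\bar f^{(t)}(x)=f_{t+\lceil nx\rceil}$ and $\varepsilon^{(t)}(x)=\varepsilon_{t+\lceil nx\rceil}$ in the same way as $y^{(t)}$. We write $X_I[f]$ and $X_I[\varepsilon]$ for \eqref{eq:X} applied to these functions. Constants implied by $O(\cdot)$ depend only on $\beta,M,V,J,R,N$.

\subsection{The differencing operator}\label{sec:proofAlgebra}

\begin{proof}[Proof of Lemma~\ref{lem:algebra}]
Let $\Gamma=\G/\G_{q+1}$, and let $\Gamma_s$ be the image of $\G_s$. Each $\Gamma_s$ is normal, $\Gamma_{q+1}$ is trivial, and $\Gamma_s/\Gamma_{s+1}$ is central in $\Gamma/\Gamma_{s+1}$. Let $\mathcal C\subset\Gamma$ be the set of conjugates of the generators. We say that an element of $\Z\Gamma$ \emph{removes} a set $\mathcal G\subset\Gamma$ if it lies in the left ideal $\Z\Gamma(1-g)^q$ for every $g\in\mathcal G$. We prove the following claim by downward induction on $s=q+1,\dots,1$.

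\emph{Claim.} If $\mathcal Z$ is a coset of $\Gamma_s$ and $\mathcal G\subset\mathcal C\cap\mathcal Z$ is finite, then some product of factors $(1-w)^q$ with $w\in\mathcal C\cap\mathcal Z$ removes $\mathcal G$.

For $s=q+1$ the set $\mathcal G$ has at most one element, and the claim is clear. Assume it for $s+1$. Since $\Gamma_s/\Gamma_{s+1}$ is central, any two elements of $\mathcal Z$ commute modulo $\Gamma_{s+1}$. We now use a second induction, on the number $m$ of cosets of $\Gamma_{s+1}$ that $\mathcal G$ meets. For $m=0$ we take the empty product.

For $m\ge1$, let $\mathcal G_1$ be the part of $\mathcal G$ in one of these cosets, and let $\mathcal G_2=\mathcal G\setminus\mathcal G_1$. The claim for $s+1$ gives a product $\Pi_1$ of the required form that removes $\mathcal G_1$. Expand it as $\Pi_1=\sum_vc_vv$. Each $v$ is a product of elements of $\mathcal Z$, so $vgv^{-1}\in g\Gamma_{s+1}$ for all $g\in\mathcal G_2$. The finite set
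\[
\mathcal G_2'=\{vgv^{-1}:g\in\mathcal G_2,\ c_v\ne0\}\subset\mathcal C\cap\mathcal Z
\]
therefore meets at most $m-1$ cosets of $\Gamma_{s+1}$, and is removed by a product $\Pi_2$ of the required form. The product $\Pi_2\Pi_1$ still removes $\mathcal G_1$. For $g\in\mathcal G_2$ and $c_v\ne0$,
\[
\Pi_2v\in\Z\Gamma\,(1-vgv^{-1})^qv=\Z\Gamma\,v(1-g)^q=\Z\Gamma\,(1-g)^q .
\]
Summing over $v$ shows that $\Pi_2\Pi_1$ also removes $\mathcal G_2$. This proves the claim.

Apply the claim with $s=1$ to the set of generators. The resulting product is not empty, because the coefficients of every element of $\Z\Gamma(1-g)^q$ sum to zero. Lift each $w$ in it to a conjugate of a generator in $\G$, and call the lifted product $\nabla$. For each $j$ there is then an $E_j\in\Z\G$ such that $E_j'=\nabla-E_j(1-B_j)^q$ maps to zero in $\Z\Gamma$. This means that the coefficients of $E_j'$ sum to zero over each coset $\G_{q+1}v$. Hence $E_j'$ is a finite sum of terms $\pm(zv-v)$ with $z\in\G_{q+1}$.
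\end{proof}

Multiplying out the product gives
\begin{equation}\label{eq:expansion}
1-\nabla=\sum_{w\in\mathcal W_0}c_ww,
\end{equation}
where $\mathcal W_0$ is a finite set of non-empty products of conjugates of generators. Let $\mathcal W$ consist of $\mathcal W_0$, the identity, and all $z$ and $v$ that occur in $E_1',\dots,E_{2J}'$. This finite set depends only on $q$ and $J$.

\subsection{Warped backshifts}\label{sec:proofGeometry}

\begin{Lemma}\label{lem:geometry}
There are constants $c_3>0$, $C_3\ge1$ and $0<\lambda_0\le1/(3C_3)$, depending only on $\beta,M,J$, such that the following holds for all $\theta_1,\dots,\theta_{2J}\in\Theta$, $0<\lambda\le\lambda_0$ and $|x|\le1$.
\begin{enumerate}[(i)]
\item For $w\in\mathcal W$: $|g_w(x)-x|\le C_3\lambda$, $g_w'(x)\ge1/2$ and $|g_w''(x)|\le C_3$.
\item For $w\in\mathcal W_0$: $g_w(x)\le x-c_3\lambda$.
\item For $z\in\mathcal W\cap\G_{q+1}$: $|g_z(x)-x|+|g_z'(x)-1|\le C_3\lambda^{q+1}$.
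\end{enumerate}
\end{Lemma}
\begin{proof}
In this proof, smooth means jointly $C^\infty$ in $(x,\lambda,\theta_1,\dots,\theta_{2J})$, and compositions are taken in $x$. By \eqref{eq:warp} and the implicit function theorem, every $g_w$ is smooth, and $g_w(x)=x$ at $\lambda=0$. Let $\mathcal N_s$ be the set of $w\in\G$ for which $g_w(x)=x+\lambda^su(x)$ with a smooth $u$. Taylor's theorem gives $\mathcal N_1=\G$. Statement (i) follows by compactness once $\lambda_0$ is small.

By the chain rule, $w\mapsto\partial_\lambda g_w(x)|_{\lambda=0}$ turns products into sums. It equals $-e^{-\nu_{\theta_j}(x)}$ at $B_j$, and hence at every conjugate of $B_j$. It is therefore negative and bounded away from zero for $w\in\mathcal W_0$. This gives (ii) for small $\lambda_0$.

For (iii) it suffices, by compactness, to show that $\G_s\subset\mathcal N_s$ for all $s$. If $g=x+\lambda^su$ and $\tilde g=x+\lambda^s\tilde u$, then $g\circ\tilde g=x+\lambda^s(\tilde u+u\circ\tilde g)$ and $g^{-1}=x-\lambda^su\circ g^{-1}$. So $\mathcal N_s$ is a subgroup. Now let $g_w=x+\lambda^su$ and $g_v=x+\lambda\tilde u$. Then
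\[
g_v\circ g_w-g_w\circ g_v=\lambda(\tilde u\circ g_w-\tilde u)-\lambda^s(u\circ g_v-u).
\]
By the integral form of the mean value theorem, the right-hand side is $\lambda^{s+1}$ times a smooth function. Composing on the right with $(g_w\circ g_v)^{-1}$ shows that $w^{-1}v^{-1}wv\in\mathcal N_{s+1}$. The inclusion follows by induction on $s$.
\end{proof}

Since wave shapes can be rough, a small change of time can alter the baseline substantially at every point. The next lemma shows that it hardly alters integrals over intervals.

\begin{Lemma}\label{lem:change}
Let $W$ be a compact interval and $h$ a Borel function.
\begin{enumerate}[(i)]
\item Let $\tau$ be continuously differentiable on $W$ with $\tau'>0$, and let $|h|\le h_{\max}$ on an interval containing $W\cup\tau(W)$. Then
\[
\|h\circ\tau-h\|_W\le h_{\max}\Big(2\sup_W|\tau(x)-x|+|W|\sup_W|\tau'(x)-1|\Big).
\]
\item Let $|W|\le1$, let $g'\ge1/2$ and $|g''|\le C_3$ on $W$, and let $h$ be bounded on $g(W)$. Then $|\int_Wh\circ g|\le(2+4C_3)\|h\|_{g(W)}$.
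\end{enumerate}
\end{Lemma}
\begin{proof}
For an interval $W'\subset W$,
\[
\int_{W'}(h\circ\tau-h)=\int_{W'}(h\circ\tau)(1-\tau')+\int_{\tau(W')}h-\int_{W'}h,
\]
which gives (i). For (ii), let $W=[x_0,x_1]$ and $U(x)=\int_{g(x_0)}^{g(x)}h$. Then $|U|\le\|h\|_{g(W)}$, and integration by parts gives
\[
\int_Wh\circ g=\int_W\frac{U'}{g'}=\frac{U(x_1)}{g'(x_1)}+\int_W\frac{Ug''}{(g')^2}.\qedhere
\]
\end{proof}

\subsection{Local approximation of the baseline}\label{sec:proofLocal}

\begin{Lemma}\label{lem:local}
Given $R$ and $N$, there is an $\eta_0>0$ with the following property. Let $f\in\cF$ and $I=(t,t+\ell]\subset(0,n]$. Suppose that $\eta=H/n\le\eta_0$ and $t>C_3R^NH$, and let $W=[-C_3R^N\eta,\ell/n]$. Then there are a candidate $\bt^*=(\theta_1^*,\dots,\theta_J^*)$ and Borel functions $h_1,\dots,h_J$ on $\R$, of size $O(1)$ on $[-1,1]$, such that
\begin{gather}
(1-B_{\theta_j^*,m\eta})^qh_j=0\quad\text{for all $j$ and all integers }m,\label{eq:exact}\\
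\Big\|\bar f^{(t)}-\sum_{j=1}^Jh_j\Big\|_W=O\big(n^{-1}+\eta^{\beta+1}\big).\label{eq:approx}
\end{gather}
\end{Lemma}
\begin{proof}
Let $x_0=t/n$. The functions $\bar f^{(t)}$ and $f(x_0+\cdot)$ are bounded by $JV$ and have the same integral over each sampling interval. Hence $\|\bar f^{(t)}-f(x_0+\cdot)\|_W\le4JV/n$, and it suffices to approximate each component of $f$.

\emph{The clock.} Fix $j$ and let $m_j=\lceil H/P_j\rceil$. Since $P_j\le H$, we have $H\le m_jP_j\le2H$. Put
\[
\tilde\nu(x)=\nu_j(x_0+x)+\log\frac{H}{m_jP_j},\qquad\Psi(x)=\int_0^xe^{\tilde\nu}.
\]
Then \eqref{eq:class} gives
\begin{equation}\label{eq:phase}
\phi_j(x_0+x)=\phi_j(x_0)+m_j\Psi(x)/\eta .
\end{equation}
The Taylor coefficients of $\tilde\nu$ at $0$ of orders below $q$ form a point of $\Theta$. Round them towards zero to obtain $\theta=\theta_j^*\in\Theta_n$. Since $n^{-q}\le\eta^\beta$, we have $\nu_\theta-\tilde\nu=O(\eta^\beta)$ and $\Psi_\theta-\Psi=O(\eta^{\beta+1})$ on $W$, provided that $W\subset[-1,1]$. Let $\tau=\Psi_\theta^{-1}\circ\Psi$, so that $\log\tau'=\tilde\nu-\nu_\theta\circ\tau$. Both $\Psi_\theta^{-1}$ and $\nu_\theta$ are Lipschitz, uniformly in $\theta\in\Theta$. Therefore
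\begin{equation}\label{eq:tau}
\tau(x)-x=O(\eta^{\beta+1}),\qquad\tau'(x)-1=O(\eta^\beta),\qquad x\in W.
\end{equation}
We choose $\eta_0$ so small that $W\cup\tau(W)\subset[-1,1]$.

\emph{The shape.} For each $u$, let $p_u$ be the Taylor polynomial of degree $q-1$ of $F_j(x_0+\cdot,u)$ at $0$. Let $\sum_{i<q}s_i(u)z^i$ be the Taylor polynomial of degree $q-1$ of the smooth function $p_u\circ\Psi_\theta^{-1}$ at $0$. The $s_i$ are Borel, $1$-periodic and of size $O(1)$. Uniformly in $u\in\R$ and $x\in W$,
\begin{equation}\label{eq:shape}
F_j(x_0+x,u)=p_u(x)+O(\eta^\beta)=p_u(\tau(x))+O(\eta^\beta)=\sum_{i<q}s_i(u)\Psi(x)^i+O(\eta^\beta).
\end{equation}
Define
\[
h_j(x)=\sum_{i<q}s_i\big(\phi_j(x_0)+m_j\Psi_\theta(x)/\eta\big)\,\Psi_\theta(x)^i .
\]
The backshift $B=B_{\theta,m\eta}$ replaces $\Psi_\theta(x)$ by $\Psi_\theta(x)-m\eta$, and so changes the argument of $s_i$ by an integer. For fixed $x$, the sequence $k\mapsto(B^kh_j)(x)$ is therefore a polynomial of degree below $q$. This proves \eqref{eq:exact}.

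By \eqref{eq:phase} and \eqref{eq:shape}, $F_j(x_0+x,\phi_j(x_0+x))=h_j(\tau(x))+O(\eta^\beta)$ on $W$, and $|W|=O(\eta)$. By \eqref{eq:tau} and Lemma~\ref{lem:change}(i), $\|h_j\circ\tau-h_j\|_W=O(\eta^{\beta+1})$. Summing over $j$ proves \eqref{eq:approx}.
\end{proof}

\subsection{Accuracy of the forecasts}\label{sec:proofForecast}

\begin{proof}[Proof of Proposition~\ref{prop:forecast}]
Let $C_4=2(\sum_{w\in\mathcal W_0}|c_w|)^2$. Since $\nabla$ removes constants, $\sum_wc_w=1$, and so $C_4\ge2$. We choose
\[
R=\Big\lceil\frac{C_3+1}{c_3}\Big\rceil,\qquad N=\Big\lceil\frac{2C_4(Q+1)}{\delta^2}\Big\rceil,
\]
and then an integer $C_0>\max\{N,\,C_3R^N,\,R^N/\lambda_0,\,1/\eta_0\}$. If $I$ is admissible, then $\eta=H/n\le1/C_0$. Hence Lemma~\ref{lem:local} applies, and Lemma~\ref{lem:geometry} applies to all lags $\lambda_m=R^m\eta$ with $m\le N$.

\emph{Support.} Let $w\in\mathcal W_0$ and $0<x\le\ell/n\le\eta$. At lag $\lambda_m$, Lemma~\ref{lem:geometry} and the choice of $R$ give
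\begin{equation}\label{eq:annuli}
-C_3R^m\eta<g_w(x)\le\eta-c_3R^m\eta\le-C_3R^{m-1}\eta .
\end{equation}
So both forecasts in \eqref{eq:forecast} use only indices in $(t-C_0H,t]$. Together with $\sum_wc_w=1$, this proves (i).

\emph{Noise.} By \eqref{eq:expansion} and a change of variables,
\[
X_I[\varepsilon]=n\int\omega\,\varepsilon^{(t)},\qquad
\omega=\frac1N\sum_{m=1}^N\omega_m,\qquad
\omega_m=\sum_{w\in\mathcal W_0}c_w\,(g_w^{-1})'\,\one_{g_w((0,\ell/n])},
\]
where $\omega_m$ uses the lag $\lambda_m$. Since $g_w'\ge1/2$, the triangle inequality in $L^2$ gives $\int\omega_m^2\le C_4\ell/n$. By \eqref{eq:annuli}, the $\omega_m$ have disjoint supports. The Cauchy--Schwarz inequality on each sampling interval now yields
\[
\operatorname{Var}X_I[\varepsilon]\le\sigma^2n\int\omega^2\le C_4\sigma^2\ell/N.
\]
The second forecast in \eqref{eq:forecast} has variance $\sigma^2\ell/N$ and obeys the same bound. In total at most $n^Q$ linear statistics are involved. By the choice of $N$, the noise part of each exceeds $\delta\sigma\sqrt{\ell\log n}$ in absolute value with probability at most $2n^{-Q-1}$. With probability at least $1-2/n$, none of them does.

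\emph{Bias.} If $\ell\le d$, the bias is at most $2JV\ell$ and $r(\ell)=1+\ell$, so (ii) holds for $I$. Now let $\ell>d$, so that $r(\ell)=1+n\eta^{\beta+1}$. Take $\bt^*$, $h_j$ and $W$ from Lemma~\ref{lem:local}, and suppose that $\bt=\bt^*$ or $\bt'=\bt^*$. With $h_0=\bar f^{(t)}-\sum_{j=1}^Jh_j$ on $W$,
\[
\Sigma_I-X_I[f]=\frac nN\sum_{m=1}^N\sum_{j=0}^J\int_0^{\ell/n}\nabla_mh_j .
\]
The identity and all $g_w$ with $w\in\mathcal W_0$ map $[0,\ell/n]$ into $W$. By Lemma~\ref{lem:change}(ii) and \eqref{eq:approx}, the integral for $j=0$ is therefore $O(n^{-1}+\eta^{\beta+1})$.

For $j\ge1$, the clock $\theta_j^*$ belongs to a generator $B_{j'}$ with $j'\in\{j,J+j\}$. By \eqref{eq:identity} and \eqref{eq:exact}, $\nabla_mh_j=E_{j'}'h_j$. This is a sum of $O(1)$ terms of the form
\[
\pm\big((vh_j)\circ g_z-vh_j\big),\qquad v\in\mathcal W,\quad z\in\mathcal W\cap\G_{q+1}.
\]
The interval $[-C_3\lambda_m,2C_3\lambda_m]$ contains $[0,\ell/n]$ and its image under $g_z$, and is mapped into $[-1,1]$ by $g_v$. So $vh_j=O(1)$ on it. By Lemmas~\ref{lem:geometry}(iii) and~\ref{lem:change}(i), each term has integral $O(\lambda_m^{q+1})=O(\eta^{\beta+1})$. Altogether $|X_I[f]-\Sigma_I|\le C_1r(\ell)$ for a suitable constant $C_1\ge2JV$.

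\emph{Aggregation.} On the event above, $X_I(\bt,\bt')$ is within $\delta\sigma\sqrt{\ell\log n}+C_1r(\ell)$ of $\Sigma_I$ whenever one of its arguments is $\bt^*$. Statement (ii) follows from
\[
\min_{\bt}X_I(\bt,\bt^*)\le\hat\Sigma_I\le\max_{\bt'}X_I(\bt^*,\bt').\qedhere
\]
\end{proof}

\subsection{A uniform bound on the noise}\label{sec:proofNoise}

The next lemma is a weak form of a result of \citet{DS01}. We include a short proof.

\begin{Lemma}\label{lem:noise}
Let $\delta\in(0,1)$. With probability tending to one, every interval $I\subset(0,n]$ of every length $\ell$ satisfies
\[
\Big|\sum_{i\in I}\varepsilon_i\Big|\le\sigma\sqrt\ell\,\Big(\sqrt{2\log(n/\ell)}+\delta\sqrt{\log n}\Big).
\]
\end{Lemma}
\begin{proof}
With probability at least $1-2/n$, all these sums are bounded by $\sigma\sqrt{6\ell\log n}$. Let $\gamma=\delta^2/96$ and $2^j\le\ell<2^{j+1}$. Move both endpoints of $I$ inwards to multiples of $\lceil\gamma2^j\rceil$. This removes two pieces of length at most $\gamma\ell$, which together contribute at most $(\delta/2)\sigma\sqrt{\ell\log n}$.

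For each $j$ there are at most $4n/(\gamma^22^j)$ rounded intervals. The probability that one of their standardised sums exceeds
\[
\sqrt{2\max\{0,\log(n/2^{j+1})\}}+(\delta/2)\sqrt{\log n}
\]
in absolute value is at most $16\gamma^{-2}n^{-\delta^2/8}$. A union bound over $0\le j\le\log_2n$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofUpper}

\begin{proof}
Let $Z_I^0$ be the residual computed from the anomaly-free series $f_i+\varepsilon_i$. The class $\cF$ is invariant under time reversal: replace $F_j(x,u)$ by $F_j(1-x,-u)$ and $\phi_j(x)$ by $-\phi_j(1-x)$. We work on the event that Lemma~\ref{lem:noise} holds and that Proposition~\ref{prop:forecast}(ii) holds for the anomaly-free series in both directions. Its probability tends to one, and on it $|Z_I^0|\le\Lambda(\ell)$ for all admissible $I$ in both directions.

If $a_i$ equals a constant $\bar a$ on the $C_0H$ observations from which $I$ is forecast, then Proposition~\ref{prop:forecast}(i) gives
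\begin{equation}\label{eq:residual}
Z_I=Z_I^0+\sum_{i\in I}(a_i-\bar a).
\end{equation}
If the window of $I$ contains no edge, the last sum vanishes and there is no alarm. This proves (i). For (ii) we may assume $K\ge1$.

\emph{Every edge raises an alarm.} We show that $(b_k,b_k+\kappa_k]$ is a forward alarm and $(e_k-\kappa_k,e_k]$ is a backward alarm, both with the sign of $\mu_k$. By Assumption~\ref{ass:gap}, these intervals are scanned and \eqref{eq:residual} holds for them with $\bar a=0$. With probability at least $1-4n^{-\delta^2/2}$, the noise sums over all $2K$ of them are bounded by $\sigma\sqrt{\kappa_k}(\sqrt{2\log K}+\delta\sqrt{\log n})$. Dropping the index $k$, it then suffices to show that
\begin{equation}\label{eq:power}
|\mu|>\frac{\sigma}{\sqrt\kappa}\Big(\sqrt{2\log(n/\kappa)}+\sqrt{2\log K}+4\delta\sqrt{\log n}\Big)+2C_1\frac{r(\kappa)}{\kappa}.
\end{equation}
Assumption~\ref{ass:size} gives $|\mu|\ge4C_2(L^*/n)^\beta=4C_2\sqrt{\log(n)/L^*}$ and $|\mu|\ge4C_2d/P$. Therefore
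\begin{equation}\label{eq:kappaBound}
\kappa\le\lceil L^*/4+P/4\rceil\le\max\{P,L^*\}.
\end{equation}
Treating the cases $\kappa\le P$ and $P<\kappa\le L^*$ separately, we obtain
\[
r(\kappa)/\kappa\le1/\kappa+\min\{1,d/\kappa\}+(L^*/n)^\beta.
\]
For large $n$ we have $2C_1<\delta\sigma\sqrt{\log n}$. So \eqref{eq:power} follows from
\begin{equation}\label{eq:power2}
|\mu|\ge\frac{\sigma}{\sqrt\kappa}\Big(\sqrt{2\log\frac n\kappa}+\sqrt{2\log K}+5\delta\sqrt{\log n}\Big)+2C_1\min\Big\{1,\frac d\kappa\Big\}+2C_1\Big(\frac{L^*}{n}\Big)^\beta .
\end{equation}
If $\kappa=L$, this holds by Assumption~\ref{ass:size}. Otherwise $\kappa\ge C_2(\log(n)/\mu^2+d/|\mu|)$. The three terms in \eqref{eq:power2} are then at most $8\sigma|\mu|/\sqrt{C_2}$, $2C_1|\mu|/C_2$ and $C_1|\mu|/(2C_2)$. Each of these is at most $|\mu|/3$, so \eqref{eq:power2} holds again.

\emph{Clusters.} A window has length at most $(C_0+1)D$. By (i), the window of every alarm therefore lies in one of the open intervals $(b_k-(C_0+1)D,\,e_k+(C_0+1)D)$. These are disjoint by Assumption~\ref{ass:gap}. Hence every cluster contains either one edge or the two edges of one anomaly. By the previous step, every edge lies in a cluster, and a cluster with two edges is complete.

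Suppose that a cluster with a single edge $\xi$ were complete, with alarms $(t_1,u_1]$ and $(t_2,u_2]$. Both windows contain $\xi$ and no other edge, so $t_1\le t_2<\xi<u_1\le u_2$. Thus \eqref{eq:residual} applies to both alarms. Its last sum equals $(u_1-\xi)(a_{\xi+1}-a_\xi)$ for the forward alarm and $(\xi-t_2)(a_\xi-a_{\xi+1})$ for the backward alarm. Since $|Z_I^0|\le\Lambda(\ell)<|Z_I|$, each alarm has the sign of this sum. The two signs differ, which is a contradiction.

Consequently, each anomaly gives either one complete cluster or two consecutive incomplete clusters. Hence $\hat K=K$, and the starting and ending clusters of the $k$th estimate contain $b_k$ and $e_k$, respectively.

\emph{Locations.} The window of a forward alarm $(t,u]$ in the cluster of $b_k$ contains $b_k$ or $e_k$, so $u>b_k$. One such alarm has $u=b_k+\kappa_k$. By \eqref{eq:estimates}, $b_k\le\hat b_k<b_k+\kappa_k$. The argument for $\hat e_k$ is symmetric.
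\end{proof}

\subsection{Anomalies that modulation can imitate}\label{sec:proofHide}

Fix a smooth function $\psi:\R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-3/8,3/8]$. We will use the following scaling property. If the derivatives of $h$ of orders $0,\dots,q$ are bounded by $C$, then
\begin{equation}\label{eq:scaling}
p^\beta h\big((\cdot-x_0)/p\big)\in\cH(2C)\qquad\text{for all }0<p\le1,\ x_0\in\R .
\end{equation}
Indeed, the derivative of order $q-1$ has increments at most $p^{\beta-q+1}\min\{2C,C|x-x'|/p\}$, and the derivative of order $i<q$ is bounded by $Cp^{\beta-i}\le C$.

In the next two lemmas, $I=(b,b+L]$, $x_0=b/n$, $l=L/n$ and $p=P/n$. The first lemma shows that advancing a staircase by one step produces a box.

\begin{Lemma}\label{lem:area}
There is a $c_5>0$ such that, if $L\le P/8$ and $|\mu|\le c_5\min\{1,d/L\}$, then $\tilde f-f=\mu\one_{(x_0,x_0+l]}$ for some $f,\tilde f\in\cF_0$ with $f$ periodic.
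\end{Lemma}
\begin{proof}
Let $\gamma>0$ be a small constant, $m=\lceil L/(\gamma d)\rceil$ and $\Delta=l/m$. Then $\Delta\le\gamma p^{\beta+1}$ and $\Delta\le l\le p/8$. Let $f$ be the $p$-periodic function with
\[
f(x)=\mu\sum_{j=1}^m\one\{x>x_0+j\Delta\},\qquad x_0-p/2<x\le x_0+p/2,
\]
and let $\tilde f(x)=f\big(x+\Delta\psi((x-x_0)/p)\big)$.

Both functions have the form \eqref{eq:amfm} with $T=0$, $\alpha=1$ and $s(u)=f(pu)$. For $f$ we have $\nu=0$. For $\tilde f$ we have $\nu(x)=\log\big(1+(\Delta/p)\psi'((x-x_0)/p)\big)$, which lies in $\cH(M)$ by \eqref{eq:scaling} if $\gamma$ is small. Also $|s|\le|\mu|m\le c_5(1+1/\gamma)$, which is at most $V/3$ if $c_5$ is small. So $f,\tilde f\in\cF_0$.

For $|x-x_0|\le p/4$,
\[
\tilde f(x)-f(x)=\mu\sum_{j=1}^m\one\{x_0+(j-1)\Delta<x\le x_0+j\Delta\}=\mu\one_{(x_0,x_0+l]}(x).
\]
For $p/4<|x-x_0|\le3p/8$, the function $f$ is constant on $[x,x+\Delta]$. For all other $x$, the bump vanishes. In both cases $\tilde f(x)=f(x)$.
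\end{proof}

The second lemma uses the amplitude to enlarge one jump of a sawtooth, and lets the trend absorb the rest. Let $\zeta(z)=\lceil z\rceil-z$ and
\begin{equation}\label{eq:step}
G(z)=\one\{z>0\}-\psi(z)\zeta(z)=(1-\psi(z))\one\{z>0\}+z\psi(z).
\end{equation}
The second expression shows that $G$ is smooth, and that it and each of its derivatives are bounded.

\begin{Lemma}\label{lem:height}
There is a $c_6>0$ such that, if $L>P/8$ and $|\mu|\le c_6p^\beta$, then $\tilde f-f=\mu\one_{(x_0,x_0+l]}$ for some $f,\tilde f\in\cF_0$ with $f$ periodic.
\end{Lemma}
\begin{proof}
Fix an integer $j_0$ with $\log(1+8/j_0)\le M$. Let $m=\lceil j_0L/P\rceil$ and $p'=l/m$. Then $1\le p/(j_0p')\le1+8/j_0$. Put $z=(x-x_0)/p'$, $\phi(x)=z/j_0$ and $s(u)=(V/3)\zeta(j_0u)$. This phase corresponds to the constant function $\nu=\log(p/(j_0p'))\in\cH(M)$. Define $f=s\circ\phi$ and $\tilde f=T+\alpha\,(s\circ\phi)$, where
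\[
T(x)=\mu\big(G(z)-G(z-m)\big),\qquad\alpha(x)=1+\frac{3\mu}{V}\big(\psi(z)-\psi(z-m)\big).
\]
Since $p/(j_0+8)\le p'\le1$, property \eqref{eq:scaling} shows that $\tilde f\in\cF_0$ if $c_6$ is small. By \eqref{eq:step} and $\zeta(z-m)=\zeta(z)$,
\[
\tilde f(x)-f(x)=\mu\big(\one\{z>0\}-\one\{z>m\}\big)=\mu\one_{(x_0,x_0+l]}(x).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:boundary}}\label{sec:proofLower}

We use a standard bound for orthogonal alternatives; compare \citet{DS01}.

\begin{Lemma}\label{lem:mixture}
Let $v_1,\dots,v_m\in\R^n$ be orthogonal, with $\|v_j\|_2\le\sigma(\sqrt{2\log m}-\omega)$ for some $\omega>0$. For every test of $\mathcal N(0,\sigma^2\mathrm{Id})$ against the laws $\mathcal N(v_j,\sigma^2\mathrm{Id})$, the type I error and the largest type II error sum to at least $1-3e^{-\omega^2/8}$.
\end{Lemma}
\begin{proof}
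Let $u=\sqrt{2\log m}\ge\omega$ and $u_j=\|v_j\|_2/\sigma$. Under the null, the likelihood ratios are $U_j=\exp(u_j\xi_j-u_j^2/2)$ with independent standard Gaussian $\xi_j$. Let $U_j'=U_j\one\{\xi_j\le u_j+\omega/2\}$. Then $\E(U_j-U_j')\le e^{-\omega^2/8}$ and $U_j'\le e^{(u-\omega/2)^2/2}$. The average of the $U_j'$ therefore has variance at most $e^{(u-\omega/2)^2/2-u^2/2}\le e^{-3\omega^2/8}$. It follows that $\E|m^{-1}\sum_jU_j-1|\le3e^{-\omega^2/8}$. This bounds the total variation distance between the null and the uniform mixture of the alternatives.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $L\le P/8$, then $(P/n)^\beta\le\min\{1,d/L\}$. If $L>P/8$, then $d/L<8(P/n)^\beta$. So Lemmas~\ref{lem:area} and~\ref{lem:height} give (i) for any $c\le\min\{c_5/2,c_6/9\}$.

For (ii), note that $\mathcal R(\mu,L)=1$ whenever (i) applies. Two cases remain.

\emph{Case 1: $\mu\le c(L^*/n)^\beta$.} Take $f=0$ under the null. For an anomaly on $(b,b+L]$, take $s=0$ and
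\[
T(x)=-\mu\Big(G\Big(\frac{nx-b}{L^*}\Big)-G\Big(\frac{nx-b-L}{L^*}\Big)\Big).
\]
By \eqref{eq:scaling}, $T\in\cH(V/3)$ if $c$ is small. By \eqref{eq:step}, the mean vector $v_b$ of the data consists of the averages over the sampling intervals of
\[
\mu\,(\psi\zeta)\Big(\frac{nx-b}{L^*}\Big)-\mu\,(\psi\zeta)\Big(\frac{nx-b-L}{L^*}\Big).
\]
This function is bounded by $\mu$ and supported on a set of length at most $2L^*/n$. Jensen's inequality gives $\|v_b\|_2^2\le2\mu^2L^*\le2c^2\log n$.

For large $n$, the vector $v_b$ is supported within distance $L^*$ of $\{b,b+L\}$. Its support therefore meets that of $v_{b'}$ for at most $3(4L^*+1)$ values of $b'$. Choosing $b\in[n/3,n/2]$ greedily gives $m\ge n^{1/(2\beta+2)}$ vectors with disjoint supports. If $c\le\sigma/(2\sqrt{2\beta+2})$, then Lemma~\ref{lem:mixture} applies with $\omega=\frac12\sqrt{2\log m}\to\infty$.

\emph{Case 2: $\mu\sqrt L\le\sigma(\sqrt{2\log(n/L)}-\delta\sqrt{\log n})$.} This forces $n/L\ge n^{\delta^2/2}$. Take $f=0$ throughout, and take $m=\lfloor n/(6L)\rfloor$ disjoint anomalies starting in $[n/3,n/2]$. Then $\sqrt{2\log m}=\sqrt{2\log(n/L)}-o(1)$. For large $n$, Lemma~\ref{lem:mixture} applies with $\omega=(\delta/2)\sqrt{\log n}$.
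\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
Run WLAD with $D=\lfloor\max\{P,L^*\}\rfloor=o(n)$, and reject if $\hat K\ge1$. Suppose that the anomaly satisfies Assumption~\ref{ass:size}. By \eqref{eq:kappaBound}, and since both gaps are at least $n/3$, Assumption~\ref{ass:gap} then holds for large $n$. For every fixed $\delta\in(0,1)$ and large $n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give, for both $\cF_0$ and $\cF$,
\[
\max\Big\{\muor(L)-\delta\sigma\sqrt{\tfrac{\log n}{L}},\ \tfrac c2\rho(L)\Big\}\le\mu^*(L)\le\muor(L)+5\delta\sigma\sqrt{\tfrac{\log n}{L}}+4C_2\rho(L).
\]
If $L\le L^*$, then $\log(n/L)\ge\log(n)/(2\beta+2)$ for large $n$. If $L>L^*$, then $\sqrt{\log(n)/L}\le(L^*/n)^\beta\le\rho(L)$. Taking $\delta$ small proves \eqref{eq:boundary}.

If $\rho(L)/\muor(L)\to0$, then $L\le L^*$ eventually, so $\sqrt{\log(n)/L}$ is at most a constant multiple of $\muor(L)$. Letting first $n\to\infty$ and then $\delta\to0$ gives $\mu^*(L)/\muor(L)\to1$. The last case follows from $\mu^*(L)\ge c\rho(L)/2$.
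\end{proof}

\end{document}
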